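\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Optimal size of formulations for integer programming]
{The optimal size of linear formulations for integer programming
and the group problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider the convex hull of the nonnegative integer solutions of $Ax=b$,
with data in $\nn^m$ or in a finite abelian group. It is a projection of the
network flow polyhedron that underlies Gomory's group problem and the discrete
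Farkas lemma of Lasserre and Zeron. We prove that, up to a constant factor, no
linear formulation is smaller. This holds for every master problem, and for
almost every matrix whose number of columns is polynomially related to the
number of nodes. In particular, the extension complexity is $\Theta(N^2)$ for
the master corner polyhedra of any abelian group of order $N$, $\Theta(3^m)$
for the polytope of all partitions of an $m$-set, and $\Theta(nb)$ for almost
all knapsack polytopes with capacity $b$ and $b^\delta\le n\le b$ items. The
lower bounds extend to linear formulations with a small constant relative
error, and to exact second-order cone formulations.
\end{abstract}
\maketitle

\section{Introduction}

The subject of this paper is the size of the linear programs (LP) that can
replace an integer program. Given $A$ and $b$, we ask how many inequalities are
needed to describe
\[
P(A,b):=\operatorname{conv}\{x\in\nn^n: Ax=b\}
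\]
when auxiliary variables and equations are free. This number is the
\emph{extension complexity} of $P(A,b)$. Up to an additive constant, it is also
the size of the smallest linear system that certifies all valid inequalities of
the integer program.

Let $A\in\nn^{m\times n}$ have nonzero columns $a_i\le b$. Continuing
\cite{lasserre}, Lasserre and Zeron \cite{lz} derive theorems of the
alternative and a hierarchy of relaxations from an LP that projects onto
$P(A,b)$. It has $p$ nonnegative variables and $s$ equations, where
\begin{equation}\label{size}
p=\sum_{i=1}^n\prod_{j=1}^m(1+b_j-A_{ji})\le ns,\qquad
s=\prod_{j=1}^m(1+b_j).
\end{equation}
This LP is the flow problem on the dynamic programming network. They point out
that its dimensions, at most $ns\times s$, compare well with the $s^2\times s$
of Wolsey's superadditive dual \cite{wolsey}. When the equation is read in a
finite abelian group of order $s$, the set $P(A,b)$ is a corner polyhedron, and
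both the network and the subadditive description go back to Gomory
\cite{gomory}. It is natural to ask whether some other lifting gives a smaller
discrete Farkas lemma.

Existing lower bounds do not decide this. After the work of Yannakakis
\cite{yannakakis} and Fiorini et al.\ \cite{fmptw}, knapsack polytopes were
shown to need size $2^{\Omega(\sqrt n)}$ \cite{pvv,avis}, then
$2^{\Omega(n/\log n)}$ as a consequence of \cite{gjw}, and recently
$2^{\Omega(n)}$ by Pelleriti and Pokutta \cite{pp1}. The last result uses
integers of $O(n)$ bits, so it gives $b^{\epsilon}$ for some constant
$\epsilon>0$, on specially built instances. For \emph{master} problems, in
which every possible column is present, we know of no earlier bound of larger
order than the dimension $s$. Nearly sharp polynomial bounds beyond the
dimension are rare in general; see \cite{pp2} for spanning trees. Running times
are no guide either. The quadratic lower bound for knapsack algorithms rested
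on the $(\min,+)$-convolution hypothesis \cite{cygan}, which Alman and
Vassilevska Williams have refuted \cite{av}.

\subsection*{Contribution}
We show that the network formulation has the optimal order of magnitude. No
symmetry or complexity assumption is made.

\medskip$\bullet$
For every $m$ and every $b\in\nn^m$, the master polytope has extension
complexity between $\sigma p-1$ and $p$, with $p$ as in (\ref{size}) and an
\emph{absolute} constant $\sigma>0$. Likewise, for every finite abelian group
$G$ and every $b\ne0$, Gomory's master corner polyhedron has extension
complexity $\Theta(|G|^2)$ (Theorem~\ref{master}). The cones of subadditive
functions obey the same bounds.

\medskip$\bullet$
The product $ns$ is the right size for typical instances with fewer columns.
Fix $m$ and $\delta>0$, and let $s^\delta\le n\le s$. For all but a fraction
$\exp(-\Omega(n))$ of the matrices $A$, the extension complexity is
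$\Theta(ns)$. The same holds in every finite abelian group
(Theorem~\ref{random}).

\medskip$\bullet$
Both lower bounds remain true for LPs that only approximate optimal values
within a fixed factor $1-\eta$, for a small $\eta>0$. They also hold for the
number of cones in an exact formulation by second-order cones, exponential
cones or semidefinite blocks of bounded order.

\medskip$\bullet$
All of this follows from one bound that applies to each individual instance
(Theorem~\ref{main}). A family $Y$ of nondegenerate solutions with $k$ terms,
any two of which differ in a suitable sense, forces size $\Omega_k(|Y|)$. For
$k=3$ it is enough that the solutions be distinct.

\subsection*{The method}
The general bound is proved in three steps.

\textbf{\{1\}} We hash the columns with a bounded number of random characters.
Around each solution $y^0$ this defines a colouring of the columns, and a valid
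inequality with slack $1$ at $y^0$. The inequality says that two colours cannot
both occupy a majority of the $k$ terms of a solution.

\textbf{\{2\}} If $y^0$ lies in a suitable sunflower $T$ of solutions, this
inequality is likely to be tight on a constant fraction of $T$. The colouring
tolerates errors in a few characters, which makes the failure probability a
high power of $1/|T|$.

\textbf{\{3\}} A greedy partition into sunflowers then shows that one
constraint of a formulation accounts for only $O(1)$ solutions on average.

Several ingredients are classical. Cuts obtained from characters are due to
Gomory \cite{gomory}, and positive definite kernels are a standard way to prove
recurrence \cite{km}. The Erd\H os--Rado lemma \cite{er} has been used to
analyze rectangles in communication complexity \cite{sunflowers}. Step
\textbf{\{3\}} is a corruption, or hyperplane separation, argument in the sense
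of \cite{razborov,bfps,rothvoss}. Its conic version uses chains of faces,
following Fawzi \cite{fawzi}, Averkov \cite{averkov} and Saunderson
\cite{saunderson}.

\section{Notation and definitions}

We write $\nn=\{0,1,\dots\}$ and $[k]=\{1,\dots,k\}$. The unit vectors are
$e_j$, the all-ones vector is $\one$, and a prime on a real vector denotes
transposition. Throughout, $G$ is a finitely generated abelian group, $b\in G$,
and $A=(a_1,\dots,a_n)\in G^n$ is a list of \emph{columns}, with
$Ax:=\sum_i x_ia_i$. For a $k$-tuple $y$ of elements of an abelian group, for
$J\subset[k]$ and for $f\in\zz^k$, put $y_J:=\sum_{j\in J}y_j$ and
$f\cdot y:=\sum_jf_jy_j$.

\subsection*{The network formulation}
The applications concern two cases.
\begin{description}
\item[(I)] $G=\zz^m$, $0\ne b\in\nn^m$, and $\Omega:=\{u\in\nn^m:u\le b\}$.
\item[(II)] $G$ is finite, $b\ne0$, and $\Omega:=G$.
\end{description}
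In both, $s:=|\Omega|$ and the columns belong to $\Omega\setminus\{0\}$. The
\emph{master problem} has each element of $\Omega\setminus\{0\}$ as a column,
once.

Draw an arc with label $i$ from $u$ to $u+a_i$ whenever both lie in $\Omega$,
and let $p\le ns$ be the number of arcs. The solutions of $Ax=b$ in $\nn^n$ are
the label counts of the walks from $0$ to $b$. A unit flow from $0$ to $b$ is a
convex combination of paths plus a nonnegative combination of cycles, and
adding the label counts of a cycle to a solution gives a solution. Hence
$P(A,b)$ is a linear image of the polyhedron of unit flows, which is described
by $p$ inequalities. In case (I) this is the LP of \cite{lz}.

\begin{definition}
A \emph{formulation of size $r$} of $Q\subset\rr^n$ is a representation
\[
Q=\{E\xi:\ \xi\in\mathcal L,\ M_t(\xi)\in K_t\ \text{ for }t\in[r]\},
\]
where $\mathcal L$ is an affine space, $E$ and the $M_t$ are affine maps, and
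the $K_t$ are closed convex cones, all in finite dimension. It is \emph{linear}
if each $K_t$ is $\rr_+$. It has \emph{height at most $h$} if no $K_t$ has a
chain of more than $h+1$ distinct nonempty faces.
\end{definition}

Second-order cones of any dimension have height at most $2$. The cone of
positive semidefinite matrices of order $h$, and every cone in $\rr^h$, has
height at most $h$.

\begin{definition}
A set $Q\subset\rr^n$ is \emph{$\eta$-accurate} for $(A,b)$ if it contains
every $x\in\{0,1\}^n$ with $Ax=b$, and if $c'x\ge(1-\eta)c_0$ holds on $Q$
whenever $c\in\nn^n$, $c_0\in\nn$ and $c'x\ge c_0$ holds on $P(A,b)$.
\end{definition}

Both $P(A,b)$ and the convex hull of the $0/1$ solutions are $\eta$-accurate
for every $\eta\ge0$.

\begin{definition}\label{nu}
Let $k\ge3$, $w:=(k,1,\dots,1)\in\nn^k$, and
\[
\Lambda:=\{\lambda\in\nn^k:\ w'\lambda\le 2k-1,\ \lambda\ne\one\}.
\]
A \emph{decomposition} is a tuple $y\in G^k$ with $y_1+\dots+y_k=b$. It is
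\emph{isolated} if $\lambda\cdot y\ne b$ for all $\lambda\in\Lambda$. Two
decompositions $y,\tilde y$ are \emph{linked} if there is $j\in[k]$ such that
\[
y_J\ne\tilde y_J\quad\text{for all }J\subset[k]\text{ with }j\in J
\text{ and }|J|\le k/2.
\]
Let $\nu_k(A,b)$ be the largest size of a set of pairwise linked isolated
decompositions whose entries are columns of $A$.
\end{definition}

For $k=3$, any two distinct decompositions are linked.

\subsection*{Characters}
Let $\TT:=\rr/\zz$. For $u\in\TT$, let $\|u\|$ be the distance to $0$, and let
$\chi(u):=\exp(2\pi\sqrt{-1}\,u)$. For $u\in\TT^L$ put
$\|u\|:=\frac1L\sum_l\|u_l\|$; the triangle inequality holds. A
\emph{character} is a homomorphism $\alpha:G\to\TT$. Random characters are
drawn from the Haar probability measure, so that $\EE\,\chi(\alpha(g))=0$ for
$g\neq0$. A \emph{random homomorphism} $G\to\TT^L$ is a list of $L$ independent
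random characters.

\begin{lemma}\label{far}
If $g\ne0$ and $\alpha:G\to\TT^L$ is a random homomorphism, then
$\EE\|\alpha(g)\|>5/32$ and $\Pr[\,\|\alpha(g)\|<1/8\,]\le64/L$.
\end{lemma}

\begin{proof}
We have $2\pi\|u\|\ge1-\cos2\pi u$ on $\TT$, so the mean is at least
$1/(2\pi)>5/32$. The variance is at most $1/(16L)$. Apply Chebyshev's
inequality.
\end{proof}

\section{Size of formulations of $\{Ax=b,\ x\in\nn^n\}$}

In this section $G$, $A$ and $b$ are arbitrary, $k\ge3$ is fixed, and we assume
$\nu_k(A,b)\ge1$. A \emph{constant} is a positive number that depends only on
$k$.

\subsection{Reduction to $k$ classes of columns}

\begin{lemma}\label{classes}
There is a constant $\sigma_0$ for which the following holds. There are
disjoint sets $B_1,\dots,B_k\subset G$ and a set
$Y\subset B_1\times\dots\times B_k$ such that:
\begin{description}
\item[(a)] $Y$ consists of at least $\sigma_0\,\nu_k(A,b)$ pairwise linked
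decompositions whose entries are columns of $A$.
\item[(b)] If $\lambda\in\Lambda$, then $b$ is not a sum of $\lambda_1$
elements of $B_1$, \dots, and $\lambda_k$ elements of $B_k$, repetitions being
allowed.
\end{description}
\end{lemma}

\begin{proof}
Take a family that attains $\nu_k(A,b)$, and put $L_0:=128|\Lambda|$. By
Lemma~\ref{far} and averaging, there is a homomorphism $\alpha:G\to\TT^{L_0}$
such that at least half of the members $y$ satisfy
\begin{equation}\label{sep}
\|\alpha(\lambda\cdot y-b)\|\ge1/8\qquad\forall\,\lambda\in\Lambda.
\end{equation}
Partition $\TT^{L_0}$ into $(16k)^{L_0}$ cubes of side $1/(16k)$, and sort
these members according to the cubes that contain
$\alpha(y_1),\dots,\alpha(y_k)$. Let $Y$ be a largest class and $B_j$ the
preimage of its $j$th cube. Then (a) holds.

Fix $y\in Y$. If $b$ were a sum as in (b), then $\lambda\cdot y-b$ would be a
sum of at most $2k-1$ differences $y_j-g$ with $g\in B_j$. Its image would have
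norm at most $(2k-1)/(16k)<1/8$, contrary to (\ref{sep}). Finally, any two of
the $B_j$ are equal or disjoint. If $B_i=B_j$ with $i<j$, the entries of $y$
contradict (b) for $\lambda=\one-e_i+e_j\in\Lambda$.
\end{proof}

Fix these sets $B_j$ and $Y$. For $y\in Y$, let $x(y)\in\{0,1\}^n$ select one
column equal to $y_j$ for each $j$. Then $Ax(y)=b$.

\begin{lemma}\label{lift}
Let $\phi_j:B_j\to\{-1,0,k\}$, $j\in[k]$, be such that
$\Phi(y):=1+\sum_j\phi_j(y_j)\ge0$ for every decomposition
$y\in B_1\times\dots\times B_k$. Put $c_0:=2k(2k-1)-1$. Then there is
$c\in\nn^n$ such that $c'x\ge c_0$ on $P(A,b)$ and $c'x(y)-c_0=\Phi(y)$ for all
$y\in Y$.
\end{lemma}

\begin{proof}
Set $c_i:=2kw_j+\phi_j(a_i)$ if $a_i\in B_j$, and $c_i:=4k^2$ if $a_i$ lies in
no $B_j$. Let $x\in\nn^n$ solve $Ax=b$. If $x$ uses a column of the second
kind, then $c'x>c_0$. Otherwise let $\lambda_j:=\sum_{a_i\in B_j}x_i$. By
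Lemma~\ref{classes}(b), either $w'\lambda\ge2k$ or $\lambda=\one$. In the first
case $c'x\ge(2k-1)w'\lambda>c_0$. In the second, $x$ selects a decomposition
$y\in B_1\times\dots\times B_k$, and $c'x-c_0=\Phi(y)$.
\end{proof}

\subsection{A random family of valid inequalities}
We choose constants in the following order. Let $\eps:=1/(16k)$. Choose an
integer $\ell\ge1$ so large that
\[
\cos^{2\ell}(\pi\eps/4)\le\gamma:=\tfrac13(2\ell+1)^{-k}.
\]
Put $\mathcal F:=\{-\ell,\dots,\ell\}^k$ and $D:=|\mathcal F|$. Choose an
integer $L\ge\max\{4D/\eps,\,128\cdot2^k\}$.

A tuple $z\in(\TT^L)^k$ is a \emph{pattern with leader $j$} if
\begin{equation}\label{pattern}
\|z_J\|\ge1/8\quad\text{for all }J\subset[k]\text{ with }j\in J
\text{ and }|J|\le k/2.
\end{equation}
By compactness of the torus, there is a finite set $\mathcal Z$ of patterns
such that each pattern is within $\eps/4$ of some member of $\mathcal Z$ in all
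$k$ entries. Fix a leader $j(z)$ for each $z\in\mathcal Z$. Put
$N:=L|\mathcal Z|$ and $\kappa:=\gamma^N$. Also fix a map
$u\mapsto\langle u\rangle$ from $\TT^L$ to a finite subset of $\TT^L$, with
$\|u-\langle u\rangle\|\le\eps/4$. None of these choices involves $G$, $A$ or
$b$.

Let $\omega=(\alpha^z)_{z\in\mathcal Z}$ be a family of independent random
homomorphisms $G\to\TT^L$. The \emph{type} of $y\in Y$ is
\[
\tau(y):=\big(\langle\alpha^z(y_j)\rangle\big)_{z\in\mathcal Z,\,j\in[k]}.
\]
It takes values in a set $\Sigma$ of constant size. For a type
$\tau=(\tau^z_j)\in\tau(Y)$ and for $g\in B_j$, put
$d^z_j(g):=\alpha^z(g)-\tau^z_j$. Relative to $\tau$, we say that
\begin{itemize}
\item $g$ is \emph{blank} if $\|d^z_j(g)\|\le\eps$ for all $z\in\mathcal Z$;
\item $g$ has \emph{colour $z$} if it is not blank,
$\|d^z_j(g)-z_j\|\le\eps$, and $\|d^{\zeta}_j(g)\|\le\eps$ for all
$\zeta\in\mathcal Z\setminus\{z\}$;
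\item $g$ is \emph{forbidden} if it is not blank and has no colour.
\end{itemize}
An element of colour $z$ has $\|d^z_j(g)\|>\eps$, so it has no other colour.
Let $\phi_j(g):=k$ if $g$ is forbidden, $\phi_j(g):=-1$ if $g$ has a colour $z$
with $j(z)=j$, and $\phi_j(g):=0$ otherwise. Define
\[
\Phi_\tau(y):=1+\sum_{j=1}^k\phi_j(y_j),\qquad
Y_\tau:=\{y\in Y:\Phi_\tau(y)=0\}.
\]
The dependence on $\omega$ is left implicit.

\begin{lemma}\label{valid}
For every $\omega$, every $\tau\in\tau(Y)$ and every decomposition
$y\in B_1\times\dots\times B_k$, we have $0\le\Phi_\tau(y)\le k^2+1$. If
$y\in Y$ has type $\tau$, then $\Phi_\tau(y)=1$.
\end{lemma}

\begin{proof}
The upper bound is clear, and the entries of a tuple of type $\tau$ are blank.
If some $y_j$ is forbidden, then $\Phi_\tau(y)>0$. Suppose that none is. Take
$y^0\in Y$ of type $\tau$. Since $y$ and $y^0$ have the same sum,
\[
\Big\|\sum_jd^z_j(y_j)\Big\|=\Big\|\sum_jd^z_j(y^0_j)\Big\|\le k\eps/4
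\qquad\forall\,z\in\mathcal Z.
\]
Fix $z$, and let $J$ be the set of those $j$ for which $y_j$ has colour $z$.
The term $d^z_j(y_j)$ is within $\eps$ of $z_j$ for $j\in J$, and within $\eps$
of $0$ for $j\notin J$. Hence $\|z_J\|\le5k\eps/4<1/8$. By (\ref{pattern}),
$j(z)\in J$ implies $|J|>k/2$. Different colours occupy disjoint sets of
positions, so $j(z)\in J$ for at most one $z$. Thus at most one of the
$\phi_j(y_j)$ equals $-1$.
\end{proof}

\begin{definition}
A nonempty set $T\subset Y$ is a \emph{sunflower} if, for each
$f\in\mathcal F$, the map $y\mapsto f\cdot y$ is constant or injective on $T$.
Given $\omega$, a point $y^0\in T$ is \emph{exceptional in $T$} if
$|Y_{\tau(y^0)}\cap T|<\kappa|T|$.
\end{definition}

Nonempty subsets of sunflowers are sunflowers. We next show that exceptional
points are rare, starting with a single character.

\begin{lemma}\label{one}
Let $T$ be a sunflower, $y^0,y^1\in T$ and $\emptyset\ne U\subset T$. Let
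$\beta$ be a fixed character and $\alpha$ a random character. With probability
at least $1-1/(\gamma^2|U|)$, at least $\gamma|U|$ points $y\in U$ satisfy
\begin{equation}\label{hit}
\|\alpha(y_j-y^0_j)-\beta(y^1_j-y^0_j)\|\le\eps/4\qquad\forall\,j\in[k].
\end{equation}
\end{lemma}

\begin{proof}
On $\TT^k$ consider
\[
H(u):=\prod_{j=1}^k\cos^{2\ell}(\pi u_j)
=\sum_{f\in\mathcal F}H_f\,\chi(f\cdot u).
\]
By the binomial theorem, $H_f\ge0$, $\sum_fH_f=1$ and $H_0\ge3\gamma$. Let
$u(y)\in\TT^k$ be the vector of differences in (\ref{hit}). The average of
$H(u(y))$ over $y\in U$ equals $\sum_fH_fX_f$, where
\[
X_f:=\chi\big(-\beta(f\cdot(y^1-y^0))\big)\;
\frac1{|U|}\sum_{y\in U}\chi\big(\alpha(f\cdot(y-y^0))\big).
\]
If $f\cdot y$ is constant on $T$, then $X_f=1$. These $f$ contribute at least
$3\gamma$. For any other $f$, the elements $f\cdot(y-y^0)$, $y\in U$, are
distinct, so $\EE|X_f|^2=1/|U|$. The joint contribution of these $f$ therefore
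has $L^2$-norm at most $|U|^{-1/2}$. With the stated probability its modulus is
at most $\gamma$, and then the average of $H(u(y))$ is at least $2\gamma$. The
claim follows because $H\le1$, and $H(u(y))\le\gamma$ when (\ref{hit}) fails.
\end{proof}

\begin{lemma}\label{many}
There is a constant $C$ such that, for every sunflower $T$ and every
$y^0\in T$,
\[
\Pr_\omega[\,y^0\text{ is exceptional in }T\,]\le C\,|T|^{-2D}.
\]
\end{lemma}

\begin{proof}
Take $C:=2^N(\gamma^2\kappa)^{-2D}$. We may assume $|T|\ge2$. Choose
$y^1\in T\setminus\{y^0\}$. Since $y^0$ and $y^1$ are linked and
$L\ge128\cdot2^k$, Lemma~\ref{far} gives a homomorphism $\beta:G\to\TT^L$ for
which $z^*:=(\beta(y^1_j-y^0_j))_{j\in[k]}$ is a pattern. Choose
$z\in\mathcal Z$ with $\|z_j-z_j^*\|\le\eps/4$ for all $j$. These choices do
not depend on $\omega$.

Reveal the $N$ characters of $\omega$ one by one. The \emph{target} of the
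$l$th component of $\alpha^z$ is the character $\beta_l$. The target of each
component of $\alpha^\zeta$, $\zeta\ne z$, is the zero character. Start with
$U:=T$. A step \emph{succeeds} if at least $\gamma|U|$ points of $U$ satisfy
(\ref{hit}) for the revealed character and its target. In that case replace $U$
by the set of these points. If the step fails, leave $U$ unchanged.

At all times $|U|\ge\kappa|T|$. By Lemma~\ref{one}, each step fails with
probability at most $1/(\gamma^2\kappa|T|)$, conditionally on the earlier
characters. A union bound over sets of $2D$ steps shows that $2D$ or more steps
fail with probability at most $C|T|^{-2D}$.

Suppose that fewer than $2D$ steps fail, and let $y$ belong to the final set
$U$. A failed step contributes at most $1/(2L)$ to a norm on $\TT^L$, and
$D/L\le\eps/4$. Hence, for all $j$,
\[
\|\alpha^z(y_j-y^0_j)-z^*_j\|\le\eps/2,\qquad
\|\alpha^\zeta(y_j-y^0_j)\|\le\eps/2\quad(\zeta\ne z).
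\]
Relative to $\tau=\tau(y^0)$, this gives $\|d^z_j(y_j)-z_j\|\le\eps$ and
$\|d^\zeta_j(y_j)\|\le\eps$ for $\zeta\ne z$. So each $y_j$ is blank or has
colour $z$. For $j=j(z)$ we have $\|z_j\|\ge1/8>2\eps$, and this entry is not
blank. Therefore $\Phi_\tau(y)=0$. Thus $U\subset Y_\tau$, and $y^0$ is not
exceptional.
\end{proof}

\begin{lemma}\label{partition}
\textbf{(a)} Every nonempty $S\subset Y$ contains a sunflower $T$ with
$|S|\le D!\,|T|^D$.

\textbf{(b)} Let $\mathcal S$ be a class of sunflowers and $R\ge1$. Suppose
that every nonempty $S\subset Y$ contains some $T\in\mathcal S$ with
$|S|\le R|T|^D$. Then every subset of $Y$ has a partition into members of
$\mathcal S$, independent of $\omega$, such that the expected number of points
that are exceptional in their own part is at most $2CR^2$.
\end{lemma}

\begin{proof}
\textbf{(a)} The Erd\H os--Rado lemma \cite{er} states that among more than
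$D!\,t^D$ distinct sets of size $D$ there are $t+1$ such that each element lies
in all of them or in at most one. The sets
$\{(f,f\cdot y):f\in\mathcal F\}$, $y\in S$, are distinct because $\mathcal F$
contains the unit vectors. Apply the lemma to them, with $t$ the largest size
of a sunflower in $S$.

\textbf{(b)} Remove sunflowers $T_1,T_2,\dots\in\mathcal S$ successively, so
that $s_i\le R|T_i|^D$, where $s_i$ is the number of points present just before
$T_i$ is removed. By Lemma~\ref{many}, the expectation is at most
\[
\sum_iC|T_i|^{1-2D}\le CR^2\sum_i\frac{s_i-s_{i+1}}{s_i^2}
\le CR^2\sum_{t\ge1}\frac1{t^2}\le2CR^2.\qedhere
\]
\end{proof}

\subsection{The main result}

\begin{theorem}\label{main}
For all $k\ge3$ and $h\ge1$ there are $\eta_k,\sigma_k,\sigma_{k,h}>0$ such
that the following holds for all $G$, $A$ and $b$.
\begin{description}
\item[(a)] Every linear formulation of an $\eta_k$-accurate set has size at
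least $\sigma_k\,\nu_k(A,b)-1$.
\item[(b)] Every formulation of height at most $h$ of a $0$-accurate set has
size at least $\sigma_{k,h}\,\nu_k(A,b)-1$.
\end{description}
\end{theorem}

\begin{proof}
Let $r$ be the size of the formulation. For each $y\in Y$ fix a feasible point
$\xi(y)$ with $E\xi(y)=x(y)$. By Lemma~\ref{classes}, it suffices to bound
$|Y|/(r+1)$.

\medskip\textbf{(a)}
Put $\theta:=\kappa/(2|\Sigma|)$ and $\eta_k:=\theta/c_0$. Below, $\tau$ ranges
over $\tau(Y)$. By Lemmas~\ref{lift} and~\ref{valid}, each pair $(\omega,\tau)$
gives an inequality $c'E\xi\ge c_0-\theta$ that is valid for all feasible
$\xi$. Its slack at $\xi(y)$ is $\Phi_\tau(y)+\theta$. The affine Farkas lemma
\cite[Corollary~7.1h]{schrijver} yields, as in \cite{yannakakis},
\begin{equation}\label{factor}
\Phi_\tau(y)+\theta=\sum_{t=0}^ru_t(\omega,\tau)\,v_t(y)
\qquad\forall\,y\in Y,
\end{equation}
with $u_t\ge0$, $v_0:=1$ and $v_t(y):=M_t(\xi(y))\ge0$. Discard the $v_t$ that
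vanish on $Y$, and rescale the others to have maximum $1$ on $Y$. Then
$u_t\le k^2+2$.

Define weights
\[
W_\tau(y):=\begin{cases}1&\text{if }\tau(y)=\tau,\\
-1/\kappa&\text{if }y\in Y_\tau,\\ 0&\text{otherwise,}\end{cases}
\qquad W_\tau(S):=\sum_{y\in S}W_\tau(y).
\]
Let $T$ be a sunflower. If $W_\tau(T)>0$, then $|Y_\tau\cap T|<\kappa|T|$, so
all points of $T$ of type $\tau$ are exceptional. Their number is at least
$W_\tau(T)$. Hence $\sum_\tau W_\tau(T)_+$ is at most the number of exceptional
points of $T$. The positive part is subadditive, so Lemma~\ref{partition} gives
\begin{equation}\label{rectangle}
\EE_\omega\sum_\tau W_\tau(S)_+\le2C(D!)^2
\quad\text{for every fixed }S\subset Y.
\end{equation}

On the other hand, for every $\omega$,
\[
\sum_\tau\sum_{y\in Y}W_\tau(y)\big(\Phi_\tau(y)+\theta\big)
=(1+\theta)|Y|-\frac\theta\kappa\sum_\tau|Y_\tau|\ge\frac{|Y|}2.
\]
Substitute (\ref{factor}), and let $S_{t,\rho}:=\{y\in Y:v_t(y)>\rho\}$. Then
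\[
\frac{|Y|}2\le\sum_t\sum_\tau u_t(\omega,\tau)\int_0^1W_\tau(S_{t,\rho})\,d\rho
\le(k^2+2)\sum_t\int_0^1\sum_\tau W_\tau(S_{t,\rho})_+\,d\rho.
\]
The sets $S_{t,\rho}$ do not depend on $\omega$. Taking expectations and using
(\ref{rectangle}), we get $|Y|\le4C(D!)^2(k^2+2)(r+1)$.

\medskip\textbf{(b)}
After adding a trivial constraint if necessary, we may assume $r\ge1$. For
nonempty $S\subset Y$, let $F_t(S)$ be the smallest face of $K_t$ that contains
$M_t(\xi(y))$ for all $y\in S$. Call a sunflower $T$ \emph{$t$-stable} if
$F_t(U)=F_t(T)$ for every $U\subset T$ with $|U|\ge\kappa|T|$. If $T$ is not
$t$-stable, we can pass to such a subset $U$ with a strictly smaller face. This
can be repeated at most $h$ times, so $T$ contains a $t$-stable sunflower of
size at least $\kappa^h|T|$. Thus Lemma~\ref{partition}(b) applies with
$R:=D!\,\kappa^{-hD}$. For each $t$ it gives a partition $\Pi_t$ of $Y$ into
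$t$-stable sunflowers.

We claim that, for every $\omega$, each $y^0\in Y$ is exceptional in its part
of some $\Pi_t$. Suppose not, and let $\tau:=\tau(y^0)$. Then
$Y_\tau\ne\emptyset$. If $T$ is the part of $\Pi_t$ that contains $y^0$,
stability gives
\[
M_t(\xi(y^0))\in F_t(T)=F_t(Y_\tau\cap T)\subset F_t(Y_\tau).
\]
Let $\bar\xi$ be the average of the points $\xi(y)$, $y\in Y_\tau$. The
smallest face of $K_t$ containing $M_t(\bar\xi)$ is $F_t(Y_\tau)$, so
$M_t(\bar\xi)$ lies in its relative interior. Consequently
$\bar\xi+\mu(\bar\xi-\xi(y^0))$ is feasible for some $\mu>0$. But the valid
inequality that Lemma~\ref{lift} associates with $\Phi_\tau$ has slack $0$ at
$\bar\xi$ and slack $1$ at $\xi(y^0)$. Its slack at the new point is $-\mu$, a
contradiction.

Taking expectations in the claim gives $|Y|\le2CR^2r$.
\end{proof}

\begin{rem}\label{dual}
The bound in (a) also holds for linear formulations of the cone of all pairs
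$(c,c_0)$ for which $c'x\ge c_0$ is valid on $P(A,b)$. Indeed, Farkas' lemma
applied to the functions $(c,c_0)\mapsto c'x(y)-c_0$ gives a nonnegative
factorization (\ref{factor}) with $\theta=0$, and the rest of the proof is
unchanged.
\end{rem}

\section{Optimality of the network formulation}

We return to cases (I) and (II), and estimate $\nu_k(A,b)$. An isolated
decomposition has nonzero entries, because $\one-e_j\in\Lambda$ for every $j$.

\begin{lemma}\label{count}
The number of isolated decompositions in $\Omega^k$ is at least
\[
\prod_{j=1}^m\binom{b_j+k-1}{k-1}-|\Lambda|s^{k-2}\ \text{ in case (I)},\qquad
\Big(\frac s{16k}\Big)^{k-1}-|\Lambda|s^{k-2}\ \text{ in case (II)}.
\]
\end{lemma}

\begin{proof}
\textbf{(I)} The product counts all decompositions in $\Omega^k$. None
satisfies $\lambda\cdot y=b$ with $\lambda=0$. Any other $\lambda\in\Lambda$
has two unequal entries $\lambda_i\neq\lambda_j$. The equations
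$\one\cdot y=\lambda\cdot y=b$ then determine $y_i$ and $y_j$ from the other
entries, so they have at most $s^{k-2}$ solutions.

\textbf{(II)} By Lemma~\ref{far} with $L=1$, some character $\alpha$ has
$\|\alpha(b)\|>1/8$. Let $B:=\{g\in G:\|\alpha(g)\|\le1/(16k)\}$. Some arc of
length $1/(16k)$ has a preimage of size at least $s/(16k)$, and a translate of
this preimage lies in $B$. So $|B|\ge s/(16k)$.

Choose $y_2,\dots,y_k\in B$ freely; they determine $y_1$. Let
$\lambda\in\Lambda$, so that $\lambda_1\le1$. If $\lambda_1=0$, then
$\|\alpha(\lambda\cdot y)\|<1/8$, and $\lambda\cdot y\ne b$. If $\lambda_1=1$,
then $\lambda_2+\dots+\lambda_k\le k-1$, and since $\lambda\ne\one$ some
$\lambda_j$ is $0$. The equation $\lambda\cdot y=b$ reads
$\sum_{i\ge2}(\lambda_i-1)y_i=0$ and determines $y_j$. It excludes at most
$s^{k-2}$ choices.
\end{proof}

\subsection{Master polyhedra}

\begin{theorem}\label{master}
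There are absolute constants $\sigma,\eta>0$ such that the following holds for
every master problem of type (I) or (II).
\begin{description}
\item[(a)] $P(A,b)$ has a linear formulation of size $p$, and every linear
formulation of an $\eta$-accurate set has size at least $\sigma p-1$.
\item[(b)] Every formulation of height at most $h$ of a $0$-accurate set has
size at least $\sigma(h)\,p-1$, where $\sigma(h)>0$ depends only on $h$.
\end{description}
Here $p=\prod_j\binom{b_j+2}2-s$ in case (I), and $p=s(s-1)$ in case (II).
\end{theorem}

\begin{proof}
The upper bound is the network formulation. The lower bounds are vacuous for
bounded $p$ if the constants are small enough, so we may assume that $p$
exceeds an absolute constant. Take $k=3$. Distinct decompositions are linked,
so $\nu_3(A,b)$ is the number of isolated decompositions in $\Omega^3$.

In case (I), $\binom{b_j+2}2\ge(b_j+1)^{3/2}$ gives $s\le(p+s)^{2/3}$. By
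Lemma~\ref{count},
\[
\nu_3(A,b)\ge(p+s)-|\Lambda|(p+s)^{2/3}\ge p/2.
\]
In case (II), $\nu_3(A,b)\ge(s/48)^2-|\Lambda|s\ge p/5000$. Apply
Theorem~\ref{main}.
\end{proof}

\begin{rem}
Let $\mathcal C$ be the cone of functions $\psi:\Omega\to\rr$ with $\psi(0)=0$
and $\psi(u)+\psi(v)\ge\psi(u+v)$ whenever $u,v,u+v\in\Omega$. At most $p$ of
these inequalities are nontrivial. An inequality $c'x\ge c_0$ is valid for the
master problem if and only if some $\psi\in\mathcal C$ satisfies
$\psi(b)\ge c_0$ and $\psi(a_i)\le c_i$ for all $i$; for necessity, take the
value function. These are $s$ further inequalities. By Remark~\ref{dual},
$\mathcal C$ has extension complexity at least $\sigma p-s-1$, and $s=o(p)$.
So auxiliary variables cannot shorten the subadditive dual by more than a
constant factor.
\end{rem}

\subsection{Almost all matrices}

\begin{theorem}\label{random}
Fix $0<\delta\le1$, and in case (I) fix $m$. There are $\sigma,\eta>0$, and
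$\sigma(h)>0$ for each $h$, with the following property. Let
$s^\delta\le n\le s$, and draw $a_1,\dots,a_n$ independently and uniformly from
$\Omega\setminus\{0\}$. Then, with probability at least $1-\exp(-\sigma n)$:
\begin{description}
\item[(a)] Every linear formulation of an $\eta$-accurate set has size at least
$\sigma ns-1$, while $P(A,b)$ has one of size at most $ns$.
\item[(b)] Every formulation of height at most $h$ of a $0$-accurate set has
size at least $\sigma(h)\,ns-1$.
\end{description}
\end{theorem}

\begin{proof}
Fix an odd $k\ge8/\delta$. In this proof, constants depend only on $\delta$
and, in case (I), on $m$. As before, we may assume that $s$ is large. Put
$q:=\lfloor n/k\rfloor$. Then $s^{\delta/2}\le q\le s$ and $q\ge n/(2k)$, so
\begin{equation}\label{qk}
q^{k/2}\ge s^2\ge qs.
\end{equation}
By Theorem~\ref{main}, it suffices to show that $\nu_k(A,b)$ is at least a
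constant multiple of $ns$ with the stated probability.

\medskip\emph{Counting tuples and pairs.}
Split the first $kq$ columns into $k$ blocks of $q$. For $I\in[q]^k$, let
$y(I)$ be the tuple whose $j$th entry is column $I_j$ of block $j$. Let $X$ be
the number of $I$ for which $y(I)$ is an isolated decomposition. Since
$\binom{b_j+k-1}{k-1}\ge(b_j+1)^{k-1}/(k-1)!$, Lemma~\ref{count} gives
\begin{equation}\label{first}
\EE X\ge\sigma'q^k/s
\end{equation}
for a constant $\sigma'\in(0,1]$. Let $X^*$ be the number of ordered pairs
$I\ne\tilde I$ for which $y(I)$ and $y(\tilde I)$ are decompositions that are
not linked. We claim that, for a constant $C'\ge1$,
\begin{equation}\label{second}
\EE X^*\le C'q^{2k-1}/s^3.
\end{equation}

Fix a nonempty $\Delta\subset[k]$. At most $q^{k+|\Delta|}$ pairs differ exactly
on $\Delta$; consider one of them. The tuple $y(I)$ is a decomposition with
probability at most $2/s$. Condition on $y(I)$, and let $g:=y(\tilde I)-y(I)$.
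Then $g_j=0$ for $j\notin\Delta$. The $g_j$ with $j\in\Delta$ are independent,
and each takes any given value with probability at most $2/s$. For the pair to
be counted we need $g_\Delta=0$. There are three cases.

\smallskip
(i) $|\Delta|\le k/2$. The contribution to $\EE X^*$ is $O(q^{3k/2}s^{-2})$,
which is $O(q^{2k-1}s^{-3})$ by (\ref{qk}).

\smallskip
(ii) $k/2<|\Delta|<k$. If the pair is not linked, some $J$ with $|J|\le k/2$
meets $\Delta$ and has $g_J=0$. Then $g$ sums to zero on each of the disjoint
nonempty sets $\Delta\cap J$ and $\Delta\setminus J$. After a union bound over
$J$, this has conditional probability $O(s^{-2})$. The contribution is
$O(q^{2k-1}s^{-3})$.

\smallskip
(iii) $\Delta=[k]$. If the pair is not linked, every index lies in a set of
size at most $(k-1)/2$ on which $g$ sums to zero. Choose such a set $J_1\ni1$,
and such a set $J_2$ containing an index outside $J_1$. Then
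$J_1\cup J_2\ne[k]$. Each of the equations $g_{J_1}=0$, $g_{J_2}=0$,
$g_{[k]}=0$ involves a variable that is absent from the preceding ones. After a
union bound over $J_1,J_2$, the conditional probability is $O(s^{-3})$. The
contribution is $O(q^{2k}s^{-4})$, which is $O(q^{2k-1}s^{-3})$ since $q\le s$.

\smallskip
This proves (\ref{second}).

\medskip\emph{Deletion.}
Keep each $I$ counted by $X$ independently with probability
\[
\rho:=\frac{\sigma'}{2C'}\cdot\frac{s^2}{q^{k-1}},
\]
which is at most $1$ by (\ref{qk}). From each surviving pair counted by $X^*$,
delete one member. The remaining tuples $y(I)$ are pairwise linked, hence
distinct. By (\ref{first}) and (\ref{second}),
\[
\EE\,\nu_k(A,b)\ge\rho\,\EE X-\rho^2\,\EE X^*
\ge\frac{(\sigma')^2}{4C'}\,qs\ge2\sigma''ns
\]
for a constant $\sigma''>0$.

\medskip\emph{Concentration.}
A pairwise linked family in $\Omega^k$ has at most $s$ members with a
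prescribed $j$th entry. To see this, split $[k]\setminus\{j\}$ into sets
$J_1,J_2$ of size $(k-1)/2$. Two decompositions with the same $y_j$ and the
same $y_{J_1}\in\Omega$ also have the same $y_{J_2}$, so they are not linked.
It follows that changing one column changes $\nu_k(A,b)$ by at most $ks$. The
bounded differences inequality \cite{mcdiarmid} now gives
\[
\Pr\big[\nu_k(A,b)<\sigma''ns\big]
\le\exp\Big(-\frac{2(\sigma''ns)^2}{n(ks)^2}\Big)
=\exp\Big(-\frac{2(\sigma'')^2}{k^2}\,n\Big).\qedhere
\]
\end{proof}

\begin{example}
Take $m=1$ and $A=[1,2,\dots,b]$. Then $P(A,b)$ is the polytope of integer
partitions of $b$, and its extension complexity is $\Theta(b^2)$. For
$b=\one\in\nn^m$, the master polytope is the convex hull of all partitions of
an $m$-set. Here $p=3^m-2^m$, and the extension complexity is $\Theta(3^m)$.

Now let $b^\delta\le n\le b$, and consider the usual knapsack polytope
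\[
\operatorname{conv}\{x\in\{0,1\}^n:a_1x_1+\dots+a_nx_n\le b\},
\qquad a\in[b]^n.
\]
Bellman's layered network gives a linear formulation of size $O(nb)$. Adding
the equation $a'x=b$ to any formulation does not change its size, and produces
a $0$-accurate set. By Theorem~\ref{random}, the extension complexity is
$\Theta_\delta(nb)$ for all but an exponentially small fraction of the weight
vectors $a$.
\end{example}

The constants obtained here are very small, and they deteriorate quickly with
$k$. For this reason Theorem~\ref{random} does not cover matrices with only
polylogarithmically many columns. We also do not know whether the bounds hold
for semidefinite formulations with blocks of unrestricted order.

\end{document}
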